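# Cauchy Point Directions Can Fail for Every Aggregate Subgradient in Box Constrained Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The limited memory bundle method LMBM-B turns an aggregate subgradient into a search direction by a generalized Cauchy point search followed by subspace minimization. We ask whether, at a nonoptimal point of a convex function, at least one subgradient must give a descent direction in this way. For a fixed positive definite metric in two or more variables, this holds for all boxes and functions exactly when the metric is a multiple of the identity.

When all bounds are active at the current point, we estimate how large the steepest feasible slope can be at a point of failure, relative to the largest subgradient norm. For condition number $\kappa$, the worst ratio is asymptotic to $(\kappa-1)/4$ as $\kappa\to1$, and is $1-\Theta(1/\kappa)$ as $\kappa\to\infty$.

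The failure survives the matrix updates of the method. If null step sizes are bounded below and the matrix correction is small, LMBM-B stalls on a convex piecewise linear function of three variables under every aggregation rule. Exact minimization of the model removes the obstruction and takes $O(n)$ operations for fixed memory.

**Keywords:** Nonsmooth optimization, bundle methods, limited memory methods, bound constraints, generalized Cauchy point, subgradient aggregation.

## 1 Introduction

In this paper, we study whether the direction finding of L-BFGS-B [5] is compatible with the subgradient aggregation of bundle methods. The problem under consideration is

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal F=\{x\in\mathbb R^n\mid x^l\le x\le x^u\},\tag{1}$$

where $f$ is locally Lipschitz continuous and bounds may be infinite. A feasible $x$ is a KKT point if some $\xi$ in the Clarke subdifferential $\partial f(x)$ [7] satisfies $\xi^T(z-x)\ge0$ for all $z\in\mathcal F$.

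Null steps rest on a simple fact. If $f$ is convex, $x$ is not an unconstrained minimizer and $D$ is positive definite, then $-D\xi$ is a descent direction for a suitable $\xi\in\partial f(x)$. Aggregation is a way of searching for this subgradient [9, 14, 19].

LMBM-B, introduced in [8] and analyzed by Karmitsa and Mäkelä [12], replaces $-D\xi$ by the two-stage direction of [5]. To control aggregation at the boundary, the authors of [12] use a *stark projection*, which deletes the components belonging to active bounds, and they propose studying other projections. There is a prior question: **does the subgradient that aggregation searches for exist at all?**

In general it does not. Our results are the following.

- For a fixed metric and $n\ge2$, existence is guaranteed exactly when the metric is a multiple of the identity (Theorem 3.2). On an orthant, even $n-1$ repetitions of the two stages can miss all descent directions (Theorem 3.3).
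- When all bounds are active at the current point, we give dimension-free bounds on how far from stationary a point of failure can be. They have the exact leading constant as $\kappa\to1$ and the exact order as $\kappa\to\infty$ (Theorem 3.4).
- With the matrix updates of [12], null step sizes bounded below and a small matrix correction, no aggregation rule makes LMBM-B globally convergent (Theorem 3.5).
- Exact directions cost $O(n)$ operations for fixed memory. They give global convergence for a bounded box, a semismooth objective, and bounded matrices that are monotone during null steps (Theorem 3.6).

The closest earlier work is that of Keskar and Wächter [13]. They show by example that the gradient can mislead the active set prediction of L-BFGS-B on a nonsmooth function, and they use an approximate minimum norm subgradient as a remedy. In their example a better subgradient helps; in ours none does. Bertsekas [3] observed that a projected Newton step may fail for a smooth function, and restored descent by decoupling variables according to the signs of the gradient. Lemma 3.1 shows that this device is insufficient in the nonsmooth case. The failures of BFGS methods in [1, 20] concern unconstrained iterations without aggregation. A convergent projected descent method with null steps is given in [15], in the Euclidean metric.

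The last result is included to locate the source of the failure. Its convergence proof follows [14, 19], and its operation count combines the ideas of [2, 16, 17].

The paper proceeds as follows. Section 2 describes the methods, Section 3 contains the analysis, and Section 4 concludes. The linear time subproblem solver is in the Appendix.

## 2 Method

Let $B$ be symmetric positive definite and let $D=B^{-1}$. For a feasible $x$ and a vector $\xi$, put

$$Y=\mathcal F-x,\qquad Q(y)=\xi^Ty+\tfrac12y^TBy.$$

We write $P_Y$ for the Euclidean projection onto $Y$, and $\|y\|_B^2=y^TBy$. For convex $f$, we call $d$ a descent direction if

$$f'(x;d)=\max_{\eta\in\partial f(x)}\eta^Td<0.$$

### 2.1 Two-stage direction finding

The following procedure is Algorithms 2.2 and 2.3 of [12].

**ALGORITHM 2.1.** *(Two-stage direction $d(\xi)$.)*

*Step 1: (Cauchy point.)* Find the smallest $t\ge0$ at which the right derivative of $Q(P_Y(-t\xi))$ is nonnegative. Set $y^c=P_Y(-t\xi)$.

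*Step 2: (Subspace minimization.)* Fix the components of $y^c$ that are at a bound. Minimize $Q$ over the other components, ignoring their bounds, to obtain $y^*$.

*Step 3: (Backtracking.)* Return $d(\xi)=y^c+\alpha(y^*-y^c)$, where $\alpha\in[0,1]$ is the largest value giving a point of $Y$.

If the path in Step 1 is not constant, then $Q(d(\xi))\le Q(y^c)<0$. Hence $d(\xi)=0$ only if $\xi^Ty\ge0$ on $Y$.

All points visited satisfy $Q\le0$, so their norms are at most $2\|\xi\|/\lambda_{\min}(B)$. More distant bounds have no effect. Thus, when $\xi$ ranges over a bounded set, infinite bounds can be replaced by large finite ones.

If all finite bounds are active at $x$, then, up to signs of the variables, $Y$ is a cone

$$T=\{y\mid y_i\ge0\text{ for }i\in\mathcal I\}.$$

Let $p=P_T(-\xi)\ne0$, and let $S$ consist of the indices $i\notin\mathcal I$ and the indices $i\in\mathcal I$ with $\xi_i<0$. Then

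$$y^c=\tau p,\qquad\tau=\frac{\|p\|^2}{p^TBp},\qquad y^*_S=B_{SS}^{-1}p_S,\qquad y_i^*=0\quad(i\notin S).\tag{2}$$

### 2.2 Limited memory matrices and aggregation

The matrices are built from stored correction pairs [6]. With a single pair $(s,u)$, the BFGS matrices with scaling $\vartheta>0$ are

$$B=\frac1\vartheta\Big(I-\frac{ss^T}{s^Ts}\Big)+\frac{uu^T}{s^Tu},\qquad D=\vartheta V^TV+\frac{ss^T}{s^Tu},\qquad V=I-\frac{us^T}{s^Tu}.\tag{3}$$

The SR1 matrices are

$$B=I+\frac{zz^T}{z^Ts},\qquad D=I-\frac{zz^T}{z^Tu},\qquad z=u-s.\tag{4}$$

To cover all modifications of the aggregation at once, we list the features of LMBM-B that we retain. Fix $t_0\in(0,1]$, $\sigma\ge0$, and a rule giving $\vartheta>0$ as a function of the stored pairs. A run is called *admissible* if it has the following properties.

**(A1)** The direction is $d^k=d(\tilde\xi^k)$, computed with $B_k$. Here $B_1=I$, and $B_k$ is the limited memory BFGS matrix after a serious step and the limited memory SR1 matrix after a null step. For any $k\ge2$, the matrix $D_k$ may be replaced by $D_k+\sigma I$.

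**(A2)** Let $\xi^m$ be the subgradient evaluated at the current point $x^k$, and $\xi^{k+1}$ that evaluated at $x^k+t_kd^k$. The pair $s=t_kd^k$, $u=\xi^{k+1}-\xi^m$ is stored exactly when

$$s^Tu>t_k^2\max\{\|y^c\|_{B_k}^2,\|y^*\|_{B_k}^2\}.\tag{5}$$

Otherwise the stored pairs are unchanged. This is condition (38) of [12].

**(A3)** The first iteration takes a serious step with $t_1=2$ if this step is feasible and decreases $f$ by at least $\|d^1\|^2$. Serious steps do not increase $f$. Null steps have $t_k\in[t_0,2]$.

**(A4)** Initially and after a serious step, $\tilde\xi^k=\xi^m$. After a null step, $\tilde\xi^k$ is an arbitrary convex combination of $\xi^m$ and the subgradients from the null steps at the current point.

Nothing is assumed about the bundle size, the projection, the stopping test, or the test that accepts a null step.

### 2.3 Exact direction finding

For comparison, we state an aggregate subgradient method of the type in [14, 19]. It uses no projection in the aggregation.

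**ALGORITHM 2.2.** *(Exact directions.)*

*Data:* Choose $x^1\in\mathcal F$, $\gamma>0$, $t_{\min}\in(0,1)$, and positive parameters with $\varepsilon_L<\varepsilon_T$ and $\varepsilon_T+\varepsilon_A<\varepsilon_R<1/2$. We omit the iteration index.

*Step 0: (Serious step initialization.)* Take $\tilde\xi\in\partial f(x)$ and $\tilde\beta=0$.

*Step 1: (Direction finding.)* Let $d$ minimize $\tilde\xi^Ty+\frac12y^TBy$ over $Y$. Put $v=\tilde\beta-\tilde\xi^Td$. If $v=0$, stop.

*Step 2: (Line search.)* Start with $t_A=0$ and $t=t_U=1$. At each trial, take $\eta\in\partial f(x+td)$ and put

$$\beta=\max\{|f(x)-f(x+td)+t\eta^Td|,\ \gamma t^2\|d\|^2\}.$$

- If $f(x+td)\le f(x)-\varepsilon_Ltv$, and either $t\ge t_{\min}$ or $\beta>\varepsilon_Av$, replace $x$ by $x+td$ and go to Step 0.
- Otherwise, if $\eta^Td-\beta\ge-\varepsilon_Rv$, go to Step 3 (a null step).
- Otherwise, set $t_A=t$ if $f(x+td)\le f(x)-\varepsilon_Ttv$, and set $t_U=t$ if not. Repeat with $t=(t_A+t_U)/2$.

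*Step 3: (Aggregation.)* Put $g=\eta^Td-\beta+v$ and $\lambda=\min\{1,g/\|\eta-\tilde\xi\|_D^2\}$. Replace $(\tilde\xi,\tilde\beta)$ by $(1-\lambda)(\tilde\xi,\tilde\beta)+\lambda(\eta,\beta)$ and go to Step 1.

For this algorithm we make two assumptions.

**(B1)** The limited memory matrices satisfy $\mu I\preceq B_k\preceq\Lambda I$ with known $\mu>0$. After each null step, except possibly the first of a consecutive sequence, $B_{k+1}\succeq B_k$. Skipping updates can enforce this monotonicity.

**(B2)** The function $f$ is upper semismooth in the sense of [4]: if $t_j\downarrow0$ and $\eta_j\in\partial f(x+t_jd)$, then

$$\limsup_j\eta_j^Td\ \ge\ \liminf_j\frac{f(x+t_jd)-f(x)}{t_j}.$$

**LEMMA 2.1.** *Under (B2), the line search is finite.*

PROOF. Suppose it is not. The intervals $[t_A,t_U]$ shrink to a point $t^*$ at which the decrease condition with $\varepsilon_T$ holds. This condition fails at every $t_U$, including $t_U=1$. Hence there are trials $t_j\downarrow t^*$ with

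$$f(x+t_jd)-f(x+t^*d)>-\varepsilon_T(t_j-t^*)v.$$

By (B2), $\limsup_j\eta_j^Td\ge-\varepsilon_Tv$.

Moreover, $\beta_j\le\varepsilon_Av$ for large $j$. If $t^*=0$, this holds because $\beta_j\to0$. If $t^*>0$, it holds because the decrease condition with $\varepsilon_L$ is satisfied near $t^*$ and no serious step occurs. Since $\varepsilon_T+\varepsilon_A<\varepsilon_R$, some trial passes the null step test, a contradiction. □

## 3 Convergence Analysis

We first keep the metric fixed and take $x=0$. We then treat complete runs of LMBM-B and of Algorithm 2.2.

### 3.1 Existence of a descent subgradient

**LEMMA 3.1.** *Let $Y=T$. No vector $\xi\in\mathbb R^n$ gives a direction $d(\xi)$ in the open cone*

$$W=\{y\mid y_i>0\text{ for all }i\in\mathcal I,\ \ (By)_i<0\text{ for some }i\in\mathcal I\}.$$

*This cone is nonempty exactly when some row $i\in\mathcal I$ of $B$ has a negative entry, or a nonzero entry in a column outside $\mathcal I$.*

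PROOF. Suppose that $d=d(\xi)$ has $d_i>0$ for all $i\in\mathcal I$. Then no variable was fixed in Step 2, so $\xi_i<0$ on $\mathcal I$. No backtracking took place, since backtracking ends at a bound. Thus $d=-D\xi$, and $(Bd)_i=-\xi_i>0$ on $\mathcal I$.

The last assertion follows by inspecting $\sum_jB_{ij}y_j$. □

Every nonempty open cone $W\subset T$ contains all descent directions of some convex function that is not minimized at $0$. Indeed, choose a unit vector $e\in W$ and take

$$f(y)=-e^Ty+M\|y-(e^Ty)e\|\tag{6}$$

with $M$ large. For this function no input vector gives descent, whether or not it is a subgradient.

**REMARK 3.1.** The argument needs only two properties: a bound with $\xi_i>0$ is kept, and a direction leaving all bounds equals $-D\xi$. Therefore $W$ is also missed by the projected subspace step of [18], by the initial direction of the projection arc in [3], and by the directions of [13].

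**THEOREM 3.2.** *Let $n\ge2$. For a positive definite matrix $B$, the following are equivalent.*

*(a) $B$ is a multiple of the identity.*

*(b) For every box, every convex $f$ and every feasible nonoptimal $x$, some $\xi\in\partial f(x)$ makes $d(\xi)$ a descent direction.*

*If (a) fails, there are a bounded box, a nonoptimal point $x$ and a maximum $f$ of two affine functions such that*

$$f(x+td(\xi))>f(x)\qquad\text{for all }t>0,\ \xi\in\partial f(x).$$

*In this example, every subgradient of $f$ at any point belongs to $\partial f(x)$.*

PROOF. Let $B=\delta I$. The right derivative in Step 1 is $-(1-\delta t)\sum\xi_i^2$, summed over the components still moving. Thus $d(\xi)=P_Y(-\xi/\delta)$, which minimizes $Q$ over $Y$.

The concave function $\xi\mapsto\min_YQ$ has gradient $d(\xi)$. At its maximizer $\xi$ over $\partial f(x)$, we have

$$\eta^Td(\xi)\le\xi^Td(\xi)\le-\delta\|d(\xi)\|^2\qquad\text{for all }\eta\in\partial f(x).$$

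Since $x$ is not optimal, $d(\xi)\ne0$. This proves (b).

Now let (a) fail. We use

$$f(y)=-y_1+M|y_2-\rho y_1|+\sum_{j\ge3}y_j,\qquad y_j\ge0\quad(j\ge3),$$

with $\rho,M>0$. The direction $(1,\rho,0,\dots,0)$ is a descent direction, and it will be feasible in both cases below. Since $\xi_j=1$ for $j\ge3$, these variables stay at zero in Algorithm 2.1, and we may assume $n=2$. By homogeneity, it suffices to prove $f(d(\xi))>0$.

*Case 1: $B$ is not diagonal.* After renumbering and changing a sign, $B_{12}<0$. Impose $y_2\ge0$, and put $\rho=-B_{12}/(2B_{22})$ and $M>1/\rho$.

By Lemma 3.1, the nonzero vector $d=d(\xi)$ satisfies $d_2=0$ or $d_2\ge2\rho d_1$. If $d_1>0$, then $|d_2-\rho d_1|\ge\rho d_1$, and so $f(d)>0$. If $d_1\le0$, then $f(d)>0$ is immediate.

*Case 2: $B$ is diagonal.* After renumbering and scaling $B$ and $f$ together, $B=\operatorname{diag}(1,\kappa)$ with $\kappa>1$. Impose $y_2\le\bar u:=\kappa^{1/2}\rho$. The negative subgradients are $p=(1-\rho\zeta,\zeta)$ with $|\zeta|\le M$. Put $\tau=\|p\|^2/p^TBp\in[1/\kappa,1]$. Algorithm 2.1 gives

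$$d=\begin{cases}(1-\rho\zeta,\ \zeta/\kappa),&\text{if }\tau\zeta<\bar u,\\ (1-\rho\zeta,\ \bar u),&\text{if }\tau\zeta\ge\bar u.\end{cases}$$

In the first branch no backtracking occurs, because $\zeta/\kappa\le\max\{0,\tau\zeta\}$.

Put $\zeta_1=\kappa^{3/4}\rho$. As $\rho\to0$, we have $\tau\to1$ uniformly for $0\le\zeta\le\kappa\bar u$. For $\zeta\ge\kappa\bar u$, the inequality $\tau\zeta\ge\bar u$ is automatic. Hence we can fix $\rho$ so small that the first branch requires $\zeta<\zeta_1$, and also $\rho^2\kappa^{3/4}<1-\kappa^{-1/4}$.

In the first branch,

$$\rho d_1-d_2=\rho-(\rho^2+1/\kappa)\zeta.$$

This is a decreasing affine function of $\zeta$, positive at $\zeta_1$. Therefore $d_1/(\rho d_1-d_2)$ is bounded above on $(-\infty,\zeta_1]$. In the second branch, $d_1<1$ and $d_2-\rho d_1>\bar u-\rho>0$. These estimates do not depend on $M$, so $f(d)>0$ in both branches when $M$ is large.

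Finally, replace the infinite bounds by large finite ones. □

One may try to repair the direction by repeating Algorithm 2.1, each time starting from the latest point $y$ with the model gradient $\xi+By$. We call each execution a *pass*.

**THEOREM 3.3.** *Let $n\ge2$, $Y=\mathbb R^n_+$ and $B=I-\omega\mathbf1\mathbf1^T$, where $0<\omega<1/(n+2)$. There is a convex function, not minimized at $0$, for which no input vector yields a descent direction in fewer than $n$ passes.*

The matrix $B$ is of the form (3), with $\vartheta=1$, $s=\mathbf1$ and $u=(1-\omega n)\mathbf1$. Its condition number can be arbitrarily close to one.

PROOF. By (6), it suffices to show that the open cone

$$W'=\{e\mid 0<e_{i+1}<\omega e_i,\ i=1,\dots,n-1\}$$

is missed. An output $e\in W'$ has only positive components, so the last pass fixed no variable and did not backtrack. Hence $\xi=-Be$.

For this input and $0\le j<n$, define

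$$E_j=\frac{e_{j+1}+\dots+e_n}{1-\omega j},\qquad y^j_i=\begin{cases}e_i-\omega E_j,&i\le j,\\0,&i>j.\end{cases}$$

Since $\omega<(1-\omega)(1-\omega n)$, we have $\omega e_{j+1}\le\omega E_j<e_{j+1}$. In particular, $y_i^j>0$ for $i\le j$.

The components of $e-y^j$ sum to $E_j$. Thus the gradient $-B(e-y^j)$ vanishes for $i\le j$ and equals $\omega E_j-e_i$ for $i>j$. It is negative for $i=j+1$ and positive for $i>j+1$.

It follows that $y^j$ is the feasible minimizer over the first $j$ variables, and that a pass from $y^j$ releases only variable $j+1$. By induction, the output of $j<n$ passes is $y^j$. Its last component is zero, a contradiction. □

### 3.2 The size of the failure

Let $Y=T$, let $f$ be convex, and put

$$K=\partial f(0),\qquad r=\min_{\xi\in K}\|P_T(-\xi)\|,\qquad L=\max_{\xi\in K}\|\xi\|.$$

The number $r$ is the usual KKT residual. It is at least $-f'(0;e)$ for every unit vector $e\in T$.

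For $\kappa>1$, let $s(\kappa)$ be the supremum of $r/L$ over all instances in which $r>0$ and no $\xi\in K$ gives a descent direction. The dimension and $\mathcal I$ are arbitrary, and $B$ has condition number at most $\kappa$.

**THEOREM 3.4.** *For every $\kappa>1$,*

$$\frac{\sqrt\kappa-1}{\sqrt{2\kappa+2}}\ \le\ s(\kappa)\ \le\ \min\Big\{\frac{\kappa-1}4,\ \frac{\kappa-1}{\kappa+1}\Big\}.$$

*Moreover, there is an absolute constant $\kappa_0$ such that $s(\kappa)\ge1-\kappa_0/\kappa$ for $\kappa\ge\kappa_0$. Consequently, $s(\kappa)\sim(\kappa-1)/4$ as $\kappa\downarrow1$, and $1-s(\kappa)=\Theta(1/\kappa)$ as $\kappa\to\infty$.*

PROOF. On a cone, scaling $B$ only scales the direction. We may thus assume $I\preceq B\preceq\kappa I$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=(\kappa-1)/(\kappa+1)$.

*(i) The bound $(\kappa-1)/4$.* The map $d$ is bounded on $K$ but may be discontinuous. Let $E(\xi)$ be the set of limits of $d(\xi_j)$ over sequences $\xi_j\to\xi$ in $K$. The map $\xi\mapsto\operatorname{conv}E(\xi)$ has a closed graph and nonempty compact convex values. Apply Kakutani's theorem [11] to

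$$(\xi,y)\mapsto\operatorname*{argmax}_{\eta\in K}\eta^Ty\ \times\ \operatorname{conv}E(\xi)$$

on the product of $K$ and a large ball. We obtain $\bar\xi\in K$ and $\bar d\in\operatorname{conv}E(\bar\xi)$ with

$$\eta^T\bar d\le\bar\xi^T\bar d\qquad\text{for all }\eta\in K.\tag{7}$$

Put $p=P_T(-\bar\xi)$ and define $\tau$ by (2). Consider $e\in E(\bar\xi)$. Along a subsequence defining $e$, the set $S$ in (2) is constant and the backtracking parameter converges. Therefore

$$e=(1-\alpha)\tau p+\alpha y^S,\qquad\alpha\in[0,1],$$

where $p$ is supported on $S$, $p_S=-\bar\xi_S$, and $y^S$ is $B_{SS}^{-1}p_S$ extended by zeros.

In the inner product defined by $B$, the vector $y^S$ is the orthogonal projection of $Dp$ onto the coordinate subspace of $S$. The vector $\tau p$ is the orthogonal projection of $Dp$ onto a line in that subspace. This has two consequences.

First, $p^Ty^S=\|y^S\|_B^2\ge\|\tau p\|_B^2=\tau\|p\|^2$. Hence $\bar\xi^Te=-p^Te\le-\tau\|p\|^2$, and by (7),

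$$\eta^T\bar d\le-\tau\|p\|^2\qquad\text{for all }\eta\in K.\tag{8}$$

Second, $y^S$ lies on the $B$-sphere having the segment $[\tau p,Dp]$ as a diameter. This sphere does not depend on $S$. Thus all of $E(\bar\xi)$ lies in one $B$-ball, with some center $c$ and with radius $\varrho$ given by

$$4\varrho^2=p^TDp-\tau\|p\|^2.$$

Write $\bar d=\sum_j\lambda_je^j$ as a convex combination of points of $E(\bar\xi)$. Then

$$\sum_j\lambda_j\|e^j-\bar d\|_B^2=\sum_j\lambda_j\|e^j-c\|_B^2-\|\bar d-c\|_B^2\le\varrho^2.$$

So some $e\in E(\bar\xi)$ satisfies $\|e-\bar d\|\le\|e-\bar d\|_B\le\varrho$.

It remains to estimate $\varrho$. Put $b=1/\tau\in[1,\kappa]$. Since $\kappa D\preceq(1+\kappa)I-B$,

$$\frac{4\varrho^2}{\|p\|^2}\le\frac{1+\kappa-b}{\kappa}-\frac1b=\frac{(b-1)(\kappa-b)}{\kappa b}\le\frac{(\kappa-1)^2}{4b^2}.$$

Together with (8) and $\|p\|\ge r$, this gives

$$f'(0;e)\le\tau\|p\|\Big(-r+\frac{\kappa-1}4L\Big).$$

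If $r/L>(\kappa-1)/4$, the right side is negative. Since $e$ is a limit of directions $d(\xi_j)$ with $\xi_j\in K$, one of these is a descent direction.

*(ii) The bound $\sin\theta$.* Let $\xi$ attain the minimum defining $r$, and put $p=P_T(-\xi)$. The gradient of $\frac12\|P_T(-\xi)\|^2$ is $-p$, so $\eta^Tp\le-r^2$ for all $\eta\in K$. Thus the angle between $-\eta$ and $p$ is at most $\arccos(r/L)$.

By the Kantorovich inequality [10], the angle between $p$ and $y^*$ in (2) is at most $\theta$. The same then holds for $d(\xi)$. If $r/L>\sin\theta$, the two angles sum to less than $\pi/2$, and $d(\xi)$ is a descent direction.

*(iii) The first lower bound.* Take $n=2$, $\mathcal I=\{2\}$, and

$$B=\frac1{\kappa+1}\begin{pmatrix}\kappa^2+1&-\sqrt\kappa(\kappa-1)\\-\sqrt\kappa(\kappa-1)&2\kappa\end{pmatrix},\qquad f(y)=\max\{-y_2,\ y_2\cos\theta-y_1\sin\theta\}.$$

The eigenvalues of $B$ are $1$ and $\kappa$, and $-B_{12}/B_{22}=\tan\theta$. The descent directions form the wedge $0<y_2<y_1\tan\theta$, which is the cone $W$ of Lemma 3.1. Here $L=1$, and the bisector of the wedge gives

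$$r\ge\sin(\theta/2)=\frac{\sqrt\kappa-1}{\sqrt{2\kappa+2}}.$$

*(iv) The second lower bound.* Take $n=3$, $\mathcal I=\{3\}$, $0<\delta\le1$, and

$$D=GD_0G,\qquad G=\operatorname{diag}(1,\delta^{-1},\delta^{-1}),\qquad D_0=\begin{pmatrix}2&-2&1\\-2&21&-4\\1&-4&1\end{pmatrix}.$$

The Schur complement of the last diagonal entry of $D_0$ is $\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$, so $D_0$ is positive definite. Let $\kappa_0$ be its condition number.

The function $f(y)=-y_1+\delta|y_3-y_2|$ has the subgradients $(-1,-\delta\zeta,\delta\zeta)$ with $|\zeta|\le1$. By (2),

$$d=\begin{cases}G(1+2\zeta,\ 2+5\zeta,\ 0)^T,&\zeta\ge0,\\ G(2-3\zeta,\ -2+25\zeta,\ 1-5\zeta)^T,&\zeta<0.\end{cases}$$

Thus $f(d)=1+3\zeta$ in the first case and $f(d)=1-27\zeta$ in the second. Both values are positive.

We have $r\ge1$ and $L^2=1+2\delta^2$, and the condition number of $D$ is at most $\kappa_0/\delta^2$. Choosing $\delta^2=\kappa_0/\kappa$ gives $r/L\ge1-\kappa_0/\kappa$. □

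### 3.3 Failure under every aggregation rule

A bad metric might conceivably be corrected by later updates. We now construct a problem on which the method itself generates such a metric and then rejects every update. At a tie, the subgradient returned is the gradient of the first maximal piece.

**THEOREM 3.5.** *Fix $t_0\in(0,1]$ and a scaling rule. There are $\sigma_0>0$, a maximum $f$ of three affine functions on $\mathbb R^3$, a bounded box and a starting point with the following property. Every admissible run with $\sigma\le\sigma_0$ takes one serious step and then never leaves a nonoptimal point. The optimality gap at this point can be made arbitrarily large.*

PROOF. Put $g=t_0/12$ and $M=32/t_0$. For a small $h>0$, define

$$a=(-12,4,-5h),\qquad b=(1,-1,h),\qquad c=(g,-4,M-5h),$$

$$f(y)=\max\{a^Ty,\ b^Ty,\ c^Ty-16\},\qquad\mathcal F=[-R,R]^2\times[0,R].$$

The number $R$ is chosen last, so large that only the bound $y_3\ge0$ affects the computations below. We have $f(0)=0$ and $f(R/2,R,0)=-R/2$.

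*The first step.* Start from $x^1=(2g,-8,0)$. The third piece is the only maximal one, and $f(x^1)=16+2g^2$. Thus $d^1=(-g,4,0)$ and $x^1+2d^1=0$. By (A3), a serious step to $x^2=0$ is taken, and the subgradient returned there is $a$. The correction pair is

$$s=(-2g,8,0),\qquad u=(-12-g,8,-M).$$

Since $s^Tu-s^Ts=2g(12-g)>0$, it is stored. It does not depend on $h$, and neither do the matrices (3) and (4). Note that $64<s^Tu<67$ and $z=(g-12,0,-M)$.

We show by induction that every later direction is an ascent direction, that every null step returns $a$ or $b$, and that every later pair is rejected. Under the induction hypothesis, the aggregate is $(1-\lambda)a+\lambda b$ for some $\lambda\in[0,1]$, with negative

$$p=(12-13\lambda,\ 5\lambda-4,\ h(5-6\lambda)).$$

At $k=2$ the matrix is (3) and $\lambda=0$. For $k\ge3$ the matrix is (4) and $\lambda$ is arbitrary.

We verify the required strict inequalities at $h=\sigma=0$, on compact intervals of $\lambda$. By continuity they persist for small $h$ and $\sigma$.

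*Case 1: the SR1 matrix and $\lambda\in[5/6,1]$.* The third variable is fixed at zero. The leading $2\times2$ block of $B$ is $\operatorname{diag}(B_{11},1)$, where

$$B_{11}=\frac{12+g}{2g}>\frac6g\ge72.$$

Hence $d=(p_1/B_{11},p_2,0)$, with $p_1\le7/6$ and $p_2\ge1/6$. It follows that

$$a^Td=4(d_2-3d_1)>0,\qquad b^Td<0,\qquad c^Td<0.$$

For every $t>0$, we have $f(td)>0$, and the subgradient at $td$ is $a$. The difference of subgradients in (A2) is zero, so (5) fails.

*Case 2: the SR1 matrix and $\lambda\in[0,5/6)$, or the BFGS matrix and $\lambda=0$.* For $h>0$, all variables are free. We claim that at $h=\sigma=0$, including the endpoint $\lambda=5/6$,

$$(Dp)_3<0,\qquad\tau<0.35,\qquad\tau(b-a)^Tp<t_0\,p^TDp.\tag{9}$$

Consider the SR1 matrix. Here $p_1\ge7/6$ and $|p_2|\le p_1$. By (4),

$$(Dp)_3=\frac{M(g-12)p_1}{z^Tu}<0,\qquad\tau\le\frac2{B_{11}}<\frac g3.$$

Since $z^Tu\ge z_1^2+M^2\ge2z_1^2$ and $p_3=0$, we have $p^TDp\ge\|p\|^2/2$. Also $(b-a)^Tp=13p_1-5p_2<16p_1^2$. Thus

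$$\tau(b-a)^Tp<\tfrac49t_0p_1^2<t_0\,p^TDp.$$

Consider the BFGS matrix. Here $p=(12,-4,0)$, and

$$\|p\|^2=160,\qquad-34\le s^Tp\le-32,\qquad|u^Tp|\ge176,\qquad(b-a)^Tp=176.$$

Since $s_3=0$, formula (3) gives

$$(Dp)_3=\vartheta(Vp)_3=\vartheta M\frac{s^Tp}{s^Tu}<0.$$

The two terms of $B$ give, respectively, $p^TBp>140/\vartheta$ and $p^TBp>176^2/67$. Therefore $\tau<8\vartheta/7$ and $\tau<0.35$. Finally,

$$t_0\,p^TDp\ge t_0\vartheta(32M/67)^2>233\,\vartheta>176\,\tau.$$

This proves (9).

For small $h>0$, the component $y_3^c$ is positive and of order $h$, while $y_3^*=(Dp)_3$ is negative and bounded away from zero. Backtracking therefore gives $\alpha=O(h)$ and $d_3=0$. As $h,\sigma\to0$, the direction tends to $\tau p$, uniformly in $\lambda$.

In the limit, $b^Tp=16-18\lambda\ge1$, $a^Tp<0$ and $c^Tp\le17$. For $t\le2$, the third piece at $t\tau p$ is at most $0.7\cdot17-16<0$. Consequently, for small $h$ and $\sigma$, we have $f(td)>0$ for every $t>0$, and the subgradient at $td$ is $b$ for $0<t\le2$.

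For $t\ge t_0$, the last inequality in (9) gives

$$(td)^T(b-a)<t^2p^TDp=t^2\|y^*\|_B^2.$$

Thus (5) fails again. This completes the induction. Since all directions are ascent directions, no further serious step is possible. □

**REMARK 3.2.** The theorem applies to Algorithm 2.1 of [12] with $t_{\max}=2$, $C\ge5$ and $\gamma=0$, when the first iteration uses the initial step size prescribed after a serious step. All directions above have norm less than $5$, so they are not rescaled, and the first step passes the descent test of [12].

Along each later direction, the trial subgradient is constant and the locality measure is zero. Whatever projection is used in the null step test, this test therefore succeeds at its first opportunity or never. In the former case, the step size is at least $t_{\min}$ times the $i_{\max}$th power of the interpolation parameter, and we take this number as $t_0$. In the latter case, the line search does not terminate.

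With the stark projection, every $\sigma\le0.09$ is covered, because the correction is never triggered. Indeed, $p^TDp\ge\|p\|^2/2$ for the SR1 matrix whenever $p_3=0$, and $p^TDp\ge32^2/67>0.09\cdot160$ at the BFGS iteration.

**REMARK 3.3.** The convergence theorem of [12] assumes a modified semismoothness inequality, numbered (29) there, for all directions $d$. Its left side is bounded independently of the length of $d$, whereas its right side is a lower directional derivative. At an interior point of differentiability, taking $d$ to be a large multiple of $\nabla f(x)$ forces $\nabla f(x)=0$. As stated, the assumption therefore holds only for functions that are constant on the box. Theorem 3.5 shows that it cannot be replaced by convexity or ordinary semismoothness.

### 3.4 Convergence with exact directions

**THEOREM 3.6.** *Let $\mathcal F$ be bounded and let (B1) and (B2) hold. If Algorithm 2.2 stops, it does so at a KKT point. Otherwise, every accumulation point of its iterates is a KKT point. For a fixed number of correction pairs, direction finding and aggregation take $O(n)$ operations per iteration.*

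PROOF. The operation count follows from Lemma A.1. Optimality in Step 1 gives $\tilde\xi^Td\le-\|d\|_B^2$. With $w=v-\frac12\|d\|_B^2$, we obtain

$$v\ge\tilde\beta+\|d\|_B^2,\qquad v/2\le w\le v.\tag{10}$$

Suppose first that $x^k\to\bar x$ and $v_k\to0$ along a subsequence. Then $d^k\to0$ and $\tilde\beta_k\to0$. The aggregate is a convex combination of uniformly bounded subgradients. Those evaluated farther than $\rho$ from $x^k$ have total weight at most $\tilde\beta_k/(\gamma\rho^2)$.

By upper semicontinuity of $\partial f$, any limit $\bar\xi$ of the aggregates belongs to $\partial f(\bar x)$. Passing to the limit in

$$(\tilde\xi^k+B_kd^k)^T(z-x^k-d^k)\ge0\qquad(z\in\mathcal F)$$

shows that $\bar x$ is a KKT point. The same argument covers termination with $v_k=0$.

At a null step, $g\ge(1-\varepsilon_R)v\ge w/2$. Denote the new aggregates by $\tilde\xi_+$ and $\tilde\beta_+$. For $y\in Y$, strong convexity gives

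$$\begin{aligned}\tilde\xi_+^Ty-\tilde\beta_++\tfrac12\|y\|_B^2&\ge-w+\lambda g+\lambda(\eta-\tilde\xi)^T(y-d)+\tfrac12\|y-d\|_B^2\\&\ge-w+\lambda g-\tfrac12\lambda^2\|\eta-\tilde\xi\|_D^2\\&\ge-w+\tfrac12\lambda g.\end{aligned}$$

Let $\Gamma$ bound $\|\eta-\tilde\xi\|_D$. Whenever $B_{k+1}\succeq B_k$, it follows that

$$w_{k+1}\le w_k-\min\{w_k/4,\ w_k^2/(8\Gamma^2)\}.$$

An infinite sequence of consecutive null steps thus forces $v_k\to0$, and the current point is a KKT point.

Finally, suppose there are infinitely many serious steps, and let $\bar x$ be an accumulation point. Choose serious iterations with $x^k\to\bar x$. Since $f$ is bounded below, $t_kv_k\to0$ along them. If $v_k$ stayed away from zero, the step sizes and the locality measures would tend to zero, contradicting the serious step test. Hence $v_k\to0$ along a further subsequence, and $\bar x$ is a KKT point. □

## 4 Conclusions

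Cauchy point search followed by subspace minimization does not have the existence property on which null steps depend. For every fixed metric that is not a multiple of the identity, there is a convex box constrained problem on which every subgradient gives an ascent direction. Under the conditions of Theorem 3.5, the same obstruction arises during a run of LMBM-B, and no change of projection or aggregation removes it.

Exact minimization of the model restores convergence under the assumptions of Theorem 3.6, at linear cost for fixed memory. The constant in this cost grows rapidly with the memory, so the semismooth Newton approach of [2] is a more likely choice in practice. We have made no numerical experiments. The exact value of $s(\kappa)$ for a given $\kappa$ remains undetermined.

## Appendix

We use the following form of Megiddo's multidimensional search [16]. For each dimension $j$ there are constants $A_j$ and $c_j>0$ with this property. Suppose an oracle reports the position of an unknown point relative to any hyperplane. Given $N$ hyperplanes, $A_j$ oracle calls and $O(N)$ further operations determine its position relative to at least $c_jN$ of them.

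Megiddo and Tamir [17] applied this search to separable convex quadratic programs. For BFGS matrices the low rank term is indefinite, so we apply it to a monotone equation of the kind introduced in [2].

**LEMMA A.1.** *Let $B=\delta I+ZCZ^T\succeq\mu I$, where $\delta>0$, the number $\mu>0$ is known, and $Z$ has a fixed number $q$ of columns. The minimizer of $Q$ over a box $Y$ can be computed with $O(n)$ arithmetic operations, comparisons and square roots.*

PROOF. Orthonormalize $Z$, and decrease $\mu$ so that $\mu<\delta$. A Cholesky factorization of $C+(\delta-\mu)I$ gives

$$B=\delta I+UU^T-VV^T,\qquad V=\sqrt{\delta-\mu}\,Z.$$

For $z=(z_1,z_2)\in\mathbb R^{2q}$, define

$$y(z)=P_Y\big(-(\xi+Uz_1-Vz_2)/\delta\big),\qquad F(z)=\big(z_1-U^Ty(z),\ z_2-V^Ty(z)\big).$$

If $F(z)=0$, then $y=y(z)$ satisfies $y=P_Y(y-(\xi+By)/\delta)$, so it is the required minimizer.

For two arguments, the differences satisfy $\Delta y=-J(U\Delta z_1-V\Delta z_2)/\delta$, where $J$ is diagonal with entries in $[0,1]$. Hence

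$$\Delta F^T\Delta z=\|\Delta z\|^2+\frac{\|U\Delta z_1\|_J^2-\|V\Delta z_2\|_J^2}{\delta}\ge\frac\mu\delta\|\Delta z\|^2.\tag{11}$$

This remains true if the scalar projections defining $y(z)$ are replaced by any continuous piecewise linear functions with slopes in $\{0,1\}$.

Consider such a map with $N$ kinks, with all its affine terms summed in advance. For an affine subspace $H$ of dimension $j$, (11) gives a unique $z_H\in H$ at which $F$ is orthogonal to $H$. We show by induction on $j$ that $z_H$ can be found in $O(N+1)$ operations. The case $j=0$ is trivial, and $N=0$ requires one linear system of bounded size.

Let $H'$ be a hyperplane of $H$, with normal $\nu$ parallel to $H$. Compute $z_{H'}$ recursively. The component of $F(z_{H'})$ parallel to $H$ is $\lambda\nu$ for some $\lambda$, and (11) gives

$$\lambda\nu^T(z_{H'}-z_H)\ge\frac\mu\delta\|z_{H'}-z_H\|^2.$$

Thus the sign of $\lambda$ determines the position of $z_H$ relative to $H'$. This provides the oracle.

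Apply the search to the hyperplanes on which the kinks occur; a kink whose argument is constant on $H$ is decided directly. Remove each decided kink by extending the scalar function affinely from the side containing $z_H$. This preserves (11) and the value $F(z_H)$, and hence the solution. The cost satisfies

$$T_j(N)\le A_jT_{j-1}(N)+O(N)+T_j((1-c_j)N),$$

so $T_j(N)=O(N+1)$. Take $H=\mathbb R^{2q}$ and $N\le2n$. □
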